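# Sharp thresholds on the number of neighbours for spatial kNN-local linear partial linear regression with a finite-rank semi-metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many neighbours the kNN-local linear estimator of the spatial semi-functional partial linear model needs when the law of the curves is irregular. The semi-metric has finite rank, the kernel is bounded away from zero on its support, and the local fit has $q$ slopes, each attached to a real score of the curve. If the bandwidths occupy $D\le k$ dyadic scales and $k$ exceeds a constant, the variance inflation factor of the parametric estimator is at most $1+CD^{\min(q,2)}/k$, for every configuration of distinct points. This order is attained in rank one for one slope, and in rank three for two or three slopes. We deduce asymptotic normality, with the covariance obtained when the nuisance functions are known, as soon as $k/(\log n)^{\min(q,2)}\to\infty$. This requires bounded curves with a polynomial bound on near coincidences, strictly exogenous weakly dependent errors, and smoothness and bias conditions. The curves need no mixing condition and no lower bound on small ball probabilities. In the same ranks, examples with independent curves show that the condition on $k$ is necessary. The threshold is therefore $\log n$ for one slope and $(\log n)^2$ for two. A floor on the bandwidth removes both logarithms.

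**Mathematics Subject Classification (2020).** 62G08, 62G20, 62R10, 62M30

**Keywords.** Degrees of freedom, functional data analysis, kNN estimation, local linear estimation, lower bound, partial linear regression

## 1. Introduction

Spatial studies often record a response, a few scalar covariates and a curve at each site. The semi-functional partial linear model of Aneiros-Pérez and Vieu [2] links them by

$$Y=\mathbf X^T\boldsymbol\beta+g(Z)+\varepsilon. \tag{1.1}$$

Following Speckman [20], one estimates $\boldsymbol\beta$ by smoothing $Y$ and $\mathbf X$ against $Z$ and regressing one residual on the other. For vector covariates, nearest neighbour smoothers were used by Robinson [18] and local linear smoothers by Hamilton and Truong [11]. For curves, Ling et al. [16] studied the $k$-nearest neighbours (kNN) method, and Benallou et al. [5] treated spatial data. Kedir et al. [13] combined a kNN bandwidth with the one-slope local linear fit of [4].

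Baouche et al. [3] carry this combination to random fields, arguing that it keeps the advantages of both methods. They state asymptotic normality under mixing, two-sided small ball bounds and an entropy condition. Their hypothesis (A6) asks that $k/\log n\to\infty$, where $n$ is the number of sites, and their hypothesis (A7) asks for more.

A main advantage of nearest neighbours is that they need almost nothing from the design. This rests on Stone's lemma [21], which concerns local averages. Recent work on such averages and their graphs includes [7, 10, 12]. Local linear weights have both signs, and they are known to be unstable on sparse or clustered designs [19]. The distribution-free results of [14, 21] concern modified fits, and the formulas for degrees of freedom in [22] assume a regular design. We know of no sharp design-free bound for the unmodified kNN-local linear smoother.

We prove such bounds for semi-metrics of finite rank and kernels bounded away from zero. Under the hypotheses of Section 3, they give the following conditions for the limit law of [3] to hold for all admissible designs.

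| Local fit | Sufficient condition | Necessity, given $k\to\infty$ |
|---|---|---|
| constant | $k\to\infty$ | |
| one slope, as in [3] | $k/\log n\to\infty$ | in every rank |
| two or more slopes, as in [8, 9] | $k/(\log n)^2\to\infty$ | for two or three slopes in rank three |

Thus (A6) is exactly the right condition for the estimator of [3] in this class, and it is insufficient once a second slope is added. The degrees of freedom do not explain the difference, since their worst-case order is the same for every $q\ge1$. With two slopes, a single observation can carry a weight of constant order at many scales, at the cost of a few extra points per scale. With one slope, an operator inequality (Lemma 5.3) rules this out.

Section 2 defines the estimators and Section 3 states the hypotheses and results. Section 4 describes the extremal designs and Section 5 concludes. The proofs are in the Appendix.

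## 2. The model and the local linear-kNN estimators

We observe $(Y_{\mathbf i},\mathbf X_{\mathbf i},Z_{\mathbf i})\in\mathbb R\times\mathbb R^p\times\mathcal F$ on a growing sequence of rectangles of $\mathbb Z^N$. We number the sites $1,\dots,n$ and write

$$Y_i=\mathbf X_i^T\boldsymbol\beta+g(Z_i)+\varepsilon_i,\qquad \mathbf X_i=g_{\mathbf X}(Z_i)+\boldsymbol\theta_i. \tag{2.1}$$

The semi-metric has *rank* $r$, meaning that $d(Z,Z')=|\Phi(Z)-\Phi(Z')|$ for a map $\Phi:\mathcal F\to\mathbb R^r$, where $|\cdot|$ is the Euclidean norm. Principal component semi-metrics, used in the application in [3], have this form. The curves simulated in [3] give rank one.

Put $z_i=\Phi(Z_i)$. Let $\mathcal N_i$ be the set of indices of the $k\ge2$ points nearest to $z_i$, including $i$, with ties broken by index. For a kernel $K$, set

$$h_i=\max_{j\in\mathcal N_i}|z_j-z_i|,\qquad K_{ij}=K(|z_j-z_i|/h_i).$$

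Let $u_i=u(Z_i)\in\mathbb R^q$ be a vector of *scores*. For $f\in\mathbb R^n$, define $(Wf)_i$ as the intercept $b_0$ in the problem

$$\min_{b_0,b}\ \sum_{j\in\mathcal N_i}K_{ij}\{f_j-b_0-b^T(u_j-u_i)\}^2. \tag{2.2}$$

The intercept is unique because it is the fitted value at $j=i$. The case $q=0$ is the kNN average. The case $q=1$ is the smoother (2.9)–(2.10) of [3] with locating function $\varrho(Z,Z')=u(Z)-u(Z')$, which is the form implemented there in (4.5).

With $R=\mathrm{Id}-W$ and $A=R^TR$, the estimators of $\boldsymbol\beta$ and of $(g(Z_i))_{i\le n}$ are

$$\widetilde{\boldsymbol\beta}=(\mathbf X^TA\mathbf X)^{-1}\mathbf X^TAY,\qquad \widetilde g=W(Y-\mathbf X\widetilde{\boldsymbol\beta}). \tag{2.3}$$

## 3. Hypotheses and the theoretical results

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $q_*=\min(q,2)$. For $a\in\mathbb Z$, let

$$I_a=\{i:2^a\le h_i<2^{a+1}\},\qquad D=\#\{a:I_a\neq\emptyset\}.$$

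We call $D$ the number of occupied scales. With $\bar a=\operatorname{tr}(A)/n$, the *variance inflation factor* is

$$\mathcal V=\frac{n\operatorname{tr}(A^2)}{(\operatorname{tr}A)^2}=1+\frac{\|A-\bar a\,\mathrm{Id}\|_F^2}{n\bar a^2}. \tag{3.1}$$

It depends on the curves only. Its name comes from the *Gaussian benchmark*: $p=1$, $g=g_{\mathbf X}=0$, and the $\theta_i,\varepsilon_i$ are independent standard normal variables, independent of the curves. In that case, under (H1) and (H2) below, $\widetilde\beta$ has approximate conditional variance $\mathcal V/n$; see (5.7).

**Technical assumptions**

**(H1)** The semi-metric has rank $r$, and $0<\kappa\le K\le1$ on $[0,1]$.

**(H2)** The $z_i$ lie in a fixed bounded set. Moreover, for some $\tau>0$,

$$\sup_{i\ne j}\mathbb P\{d(Z_i,Z_j)\le h\}\le Ch^\tau\quad\text{for all }h>0. \tag{3.2}$$

**(H3)** There is $\alpha\in(0,r/2)$ such that each function $f$ among $g$ and the components of $g_{\mathbf X}$ is bounded and satisfies, for some $b_f:\mathcal F\to\mathbb R^q$,

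$$|f(Z')-f(Z)-b_f(Z)^T(u(Z')-u(Z))|\le C\,d(Z,Z')^\alpha .$$

**(H4)** Given all the curves, each column of $\boldsymbol\theta$ is centred, with covariance matrix of operator norm at most $C$. The same holds for $\varepsilon$ given all the curves and covariates. Moreover, $n^{-1}\sum_i\boldsymbol\theta_i\boldsymbol\theta_i^T\to\boldsymbol\Sigma$ in probability with $\boldsymbol\Sigma$ invertible, and $n^{-1/2}\sum_i\boldsymbol\theta_i\varepsilon_i\to\mathrm N(0,\boldsymbol\Omega)$ in law.

**(H5)** The sequence $k$ is deterministic, $k\to\infty$ and $k/n\to0$. Either $g_{\mathbf X}$ is constant or $\sqrt n\,(k/n)^{2\alpha/r}\to0$.

Condition (3.2) is the only restriction on the dependence between curves. In finite rank it follows from (A1)(i) and the upper bounds in (A2) of [3], by summing over a cover by balls with bounded overlap. Hölder functions satisfy (H3) with $b_f=0$, and $\alpha$ can always be decreased on a bounded set. The two limits in (H4) do not involve the smoother, and they follow from standard results on mixing fields such as [6].

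On the other hand, (H4) conditions on the whole sample, whereas [3] conditions on one site. Hypothesis (H1) excludes infinite rank and kernels with $K(1)=0$.

The lower bounds use *coordinate scores*, for which $u_i$ consists of the first $q$ coordinates of $z_i$. They cover the cases

$$q\in\{0,1\},\ r\ge1,\qquad\text{or}\qquad q\in\{2,3\},\ r=3. \tag{3.3}$$

The case $q=r=3$ is ordinary local linear regression in $\mathbb R^3$. Our first result is deterministic.

**Theorem 3.1.** *Assume (H1). There are positive constants $c,C,k_0,D_0$, depending only on $(r,q,\kappa)$, with the following properties.*

*(i) For all distinct $z_1,\dots,z_n$, all scores and all $k_0\le k\le n$,*

$$\|W\|_F^2\le C\frac{nD^{\min(q,1)}}k,\qquad \|A-\mathrm{Id}\|_F^2\le C\frac{nD^{q_*}}k,\qquad \operatorname{tr}A\ge cn\min\Big(1,\frac kD\Big). \tag{3.4}$$

*In particular, $\mathcal V-1\le CD^{q_*}/k$ whenever $D\le k$.*

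*(ii) Take coordinate scores satisfying (3.3), and integers $D_0\le D\le k\le n/2$. Over configurations of $n$ distinct points with at most $D$ occupied scales,*

$$\sup(\mathcal V-1)\ge c\,\frac{D^{q_*}}k,\qquad \sup\|W\|_F^2\ge c\,\frac{nD^{\min(q,1)}}k.$$

The next result gives the limit law of the parametric estimator and the mean square error of the nonparametric estimator at the sample curves.

**Theorem 3.2.** *Assume (H1)–(H5) and $k/(\log n)^{q_*}\to\infty$. Then*

$$\sqrt n(\widetilde{\boldsymbol\beta}-\boldsymbol\beta)\longrightarrow\mathrm N(0,\boldsymbol\Sigma^{-1}\boldsymbol\Omega\boldsymbol\Sigma^{-1})\quad\text{in law}, \tag{3.5}$$

$$\frac1n\sum_i\{\widetilde g_i-g(Z_i)\}^2=O_{\mathbb P}\Big((k/n)^{2\alpha/r}+\frac{(\log n)^{\min(q,1)}}k\Big). \tag{3.6}$$

The condition on $k$ cannot be weakened, even for independent data with no smoothing bias.

**Theorem 3.3.** *Assume (H1), and take coordinate scores satisfying (3.3) with $q\ge1$. Consider the Gaussian benchmark with $k\to\infty$ and $k/n\to0$, and fix $\tau\in(0,r)$. In each case below there is a non-atomic law $\mu$ on $[0,1]^r$, not depending on $n$, such that the conclusion holds for independent $z_i$ with law $\mu$.*

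*(i) If $\liminf k/(\log n)^{q_*}<\infty$, then (H1)–(H5) hold with exponent $\tau$, but (3.5) fails.*

*(ii) If $\liminf k/(\log n)^{q_*}=0$, then (H1)–(H5) hold with exponent $\tau$, but $\sqrt n(\widetilde\beta-\beta)$ is not tight.*

*(iii) With no further condition on $k$, (H1)–(H5) hold except possibly (3.2), but $\sqrt n(\widetilde\beta-\beta)$ is not tight.*

These laws need not satisfy the lower small ball bound of [3]. They therefore limit how far the theorem of [3] can be extended, without contradicting it.

The logarithms come from the bandwidth rule, as the last result shows.

**Proposition 3.4.** *Let $h_0=(k/n)^{1/r}$. Whenever $h_i<h_0$, replace $h_i$ by $h_0$ and $\mathcal N_i$ by $\{j:|z_j-z_i|\le h_0\}$. Assume (H1)–(H5), without (3.2). Then, for every $q$, the modified estimators satisfy (3.5), and they satisfy (3.6) without the logarithm.*

## 4. Extremal designs

We use coordinate scores in this section. Fix an integer $m\ge1$ and a large ratio $L\ge10$, and put $\eta=L^{-m-1}$.

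A *pattern* is a finite set of locations that includes the origin. A *copy* of it is a group of data points with the following property. After a translation and a dilation, each point of the group is within $\eta^4/k$ of a location, and no other data point is within $10/\eta$ of the origin. A copy is *full* if at least $k$ of its points are at the origin, in this approximate sense.

In both patterns below, the locations have norm at most $1/\eta$ and are at least $\eta$ apart.

### 4.1. One slope

The first pattern consists of the origin and the locations $(L^t,0,\dots,0)$ for $1\le t\le m$. Let $n_t$ be the number of points of a copy at level $t$. The level is *good* if the copy is full, $n_t=1$, and

$$\sum_{s<t}n_sL^{2(s-t)}\le1/L. \tag{4.1}$$

The point at a good level is almost interpolated by its own local fit, so its residual is lost to the estimator of $\boldsymbol\beta$.

**Lemma 4.1.** *Let $q\ge1$ and $k\ge k_0$. Suppose that the data contain $G'\ge1$ full copies of the first pattern, with $\phi n$ good levels in total. The point $i$ at any good level satisfies $\sum_jR_{ij}^2\le C/L$, and*

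$$\mathcal V\ge\frac1{1-\phi}\Big(1-\frac{C\phi n}{LkG'}\Big)_+^2. \tag{4.2}$$

In particular, if $kG'\ge n/12$ and $L$ exceeds a constant, then $\mathcal V\ge(1-\phi/4)^2/(1-\phi)\ge1+\phi/2$.

### 4.2. Two or three slopes

The second pattern lies in $\mathbb R^3$. It consists of the origin, the location $S=(0,\eta,1)$ and, for $1\le t\le m$,

$$P_t=(\eta L^{2t},0,L^t),\qquad P_t'=(0,0,L^t),\qquad Q_t=(-\eta L^{2t},\eta,2\eta^2L^{3t}).$$

Now let $n_t$ count the points at $P_t$ or $P_t'$. Level $t$ is *good* if:

- the copy is full and has fewer than $k$ points away from the origin;
- each of $S,P_t,P_t',Q_t$ carries exactly one point;
- condition (4.1) holds.

The ball centred at $P_t$ and passing through the origin contains $S$ and $Q_t$, but no other $Q_s$. The point $Q_t$ links the two slopes in the fit at $P_t$, and this gives $S$ a weight of constant order.

**Lemma 4.2.** *Let $q\in\{2,3\}$ and $r=3$, and let $k$ and $L$ exceed suitable constants. If the data contain $G$ copies of the second pattern, with $\Gamma$ good levels in total, then*

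$$\mathcal V-1\ge\frac{cG}n\Big(\frac\Gamma G-C\Big)_+^2. \tag{4.3}$$

## 5. Conclusion

Under (H1)–(H5), the one-slope estimator of [3] has its stated limit law for every admissible field of curves exactly when $k/\log n\to\infty$. With two or three slopes in rank three, the exact condition is $k/(\log n)^2\to\infty$, and this condition suffices for any fixed rank and number of slopes. The factor $\mathcal V$ can be computed from the curves before the responses are observed, and a floor on the bandwidth removes the loss.

We have not determined the threshold for $q=r=2$. Our results also leave out cross-validated $k$, kernels that vanish at the boundary, and locating functions that are not differences of scores.

## APPENDIX

## Proofs section

We write $W_i,R_i$ for rows and $W_I,R_I$ for the submatrices with rows in $I$. Put

$$\ell_i=|W_i|^2,\qquad M_i=\#\{j:|z_j-z_i|\le3h_i\}\ge k.$$

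Let $\Pi^i$ be the orthogonal projection of $\mathbb R^{\mathcal N_i}$ onto the space $E_i$ of vectors $\big(K_{ij}^{1/2}(b_0+b^Tu_j)\big)_j$. By (2.2), for $j\in\mathcal N_i$,

$$W_{ij}=(K_{ij}/K_{ii})^{1/2}\,\Pi^i_{ij},\qquad R_{ij}=(K_{ij}/K_{ii})^{1/2}(\mathrm{Id}-\Pi^i)_{ij}. \tag{5.1}$$

For each $a$, partition $\mathbb R^r$ by a grid of cubes of diameter $2^{a-1}$. A *block* is the set of indices $i\in I_a$ with $z_i$ in one such cube, provided this set is non-empty.

### Proof of Theorem 3.1(i)

The proof rests on the identity $A-\mathrm{Id}=W^TW-W-W^T$ and on five lemmas.

**Lemma 5.1.** *For each block $B$ and each $a$,*

$$\sum_{i\in B}\ell_i\le\frac{q+1}\kappa,\qquad \sum_{i\in I_a}\ell_iM_i\le Cn,\qquad \|W_{I_a}\|\le C.$$

*Proof.* Blocks are cliques of the neighbour graph, that is, $B\subset\mathcal N_i$ for every $i\in B$. (Related sums over graphs appear in [1].) By (5.1),

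$$\ell_i\le\frac{\Pi^i_{ii}}{K_{ii}}=\sup_{b_0,b}\frac{(b_0+b^Tu_i)^2}{\sum_{j\in\mathcal N_i}K_{ij}(b_0+b^Tu_j)^2}\le\frac1\kappa\sup_{b_0,b}\frac{(b_0+b^Tu_i)^2}{\sum_{j\in B}(b_0+b^Tu_j)^2},$$

with $0/0=0$. The last supremum is the $i$th diagonal entry of an orthogonal projection of $\mathbb R^B$ of rank at most $q+1$. This projection does not depend on $i$, so the first bound follows.

Let $B^*$ be the set of indices of the points within $6\cdot2^a$ of the cube of $B$. For fixed $a$, each index lies in at most $C$ sets $B^*$. For $i\in B$ we have $M_i\le\#B^*$ and $(Wf)_i^2\le\ell_i\sum_{j\in B^*}f_j^2$. Summing over $i$ and $B$ gives the other two bounds. ∎

The next lemma is a discrete form of the Besicovitch covering and maximal theorems [17, Chapter 2]. It contains Stone's lemma [21].

**Lemma 5.2.** *(a) If the sets $\mathcal N_i$, $i\in I$, have a common element, then $I$ is covered by at most $C$ of them. In particular, each index lies in at most $Ck$ neighbourhoods.*

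*(b) For $v\in[0,\infty)^n$, put*

$$T_vf(i)=\frac{v_i\sum_{j\in\mathcal N_i}v_j|f_j|}{\sum_{j\in\mathcal N_i}v_j^2}.$$

*Then $|T_vf|\le C|f|$, with $C$ independent of $v$.*

*Proof.* Run through any set $I$ by decreasing $h_i$, and select $i$ if it lies in no previously selected neighbourhood. The selected neighbourhoods cover $I$. Two selected indices satisfy $|z_i-z_{i'}|\ge\max(h_i,h_{i'})$. If $j\in\mathcal N_i\cap\mathcal N_{i'}$ and $j\ne i,i'$, the angle $z_iz_jz_{i'}$ is therefore at least $\pi/3$. Hence each $j$ lies in at most $C$ selected neighbourhoods. This proves (a).

For (b), give mass $v_j^2$ to $j$, and let $\mathsf MF(i)$ be the mean of $|F|$ over $\mathcal N_i$ for this measure. Applying the selection to $I=\{\mathsf MF>t\}$ shows that $\mathsf M$ is of weak type $(1,1)$ with constant $C$. It is also a contraction on $L^\infty$, so it is bounded on $L^2$ by Marcinkiewicz interpolation. Take $F_j=f_j/v_j$ where $v_j>0$, and note that $T_vf(i)=v_i\,\mathsf MF(i)$. ∎

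For $j\in\mathcal N_i$, let $\pi_{ij}=K_{ij}/\sum_{l\in\mathcal N_i}K_{il}$, which lies in $[\kappa/k,1/(\kappa k)]$. Set $\pi_{ij}=0$ otherwise, and put $F_i^2=\sum_j\pi_{ij}f_j^2$. By Lemma 5.2(a),

$$\sum_iF_i^2\le C|f|^2,\qquad \max_iF_i^2\le C|f|^2/k. \tag{5.2}$$

**Lemma 5.3.** *Let $q=1$. For any set $I$ of indices, with $U=\bigcup_{i\in I}\mathcal N_i$,*

$$\|W_I\|^2\le C\,\#U/k.$$

*Proof.* Let $\bar u_i$ and $s_i^2$ be the mean and variance of the scores under $\pi_{i\cdot}$. Rows with $s_i=0$ satisfy $|(Wf)_i|\le F_i$ and are covered by (5.2). For the other rows,

$$(Wf)_i=\sum_j\pi_{ij}f_j+\frac{u_i-\bar u_i}{s_i^2}\sum_j\pi_{ij}(u_j-\bar u_i)f_j. \tag{5.3}$$

We split these rows into at most $C\#U/k$ classes and show that each class has bounded norm.

*Step 1: the classes.* Let $k'=\lceil\kappa k/2\rceil$. Sort the values $(u_j)_{j\in U}$ with multiplicity, and let $\mathcal A$ be the set of values of ranks $k',2k',\dots$. Then $\#\mathcal A\le C\#U/k$, and every interval containing $k'$ of the values meets $\mathcal A$.

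By Chebyshev's inequality, the interval $[\bar u_i-2s_i,\bar u_i+2s_i]$ contains at least $3\kappa k/4$ values. It therefore contains some $\gamma_i\in\mathcal A$. Let $\Delta_i$ be the dyadic interval containing $\gamma_i$ with length in $[s_i,2s_i)$, and let $3\Delta_i$ be its concentric triple. Put two rows in the same class when their sets $\mathcal A\cap3\Delta_i$ coincide.

We count the classes by the three-lattice device [15]. Every triple has the form $2^a[l,l+3)$. Divide these intervals into three families according to $(-1)^al$ modulo $3$. In each family, the intervals of one length tile $\mathbb R$, and the two halves of a member are again members. So any two members of a family are nested or disjoint. Each family thus has fewer than $2\#\mathcal A$ non-empty traces on $\mathcal A$, and there are at most $6\#\mathcal A$ classes.

*Step 2: a common centre.* Fix a class, and let $s_-$ and $s_+$ be its smallest and largest $s_i$. Let $\gamma=\gamma_i$ for a row with $s_i=s_+$, and put $v_j=|u_j-\gamma|$. For every row of the class we have $\gamma\in3\Delta_i$, so

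$$|\bar u_i-\gamma|\le6s_i,\qquad \sum_j\pi_{ij}v_j^2\le37s_i^2,\qquad \sum_{j\in\mathcal N_i}v_j^2\le Cks_i^2. \tag{5.4}$$

Any element of $\mathcal A$ at distance less than $s_+$ from $\gamma$ belongs to the common trace, whose diameter is at most $6s_-$. The scores indexed by

$$U_0=\{j\in U:6s_-<v_j<s_+\}$$

therefore lie in two intervals that miss $\mathcal A$. Hence $\#U_0\le2(k'-1)\le k$. Splitting according to the size of $v_j$ gives

$$|\bar u_i-\gamma|\le\sum_j\pi_{ij}v_j\le6s_-+\sum_{j\in U_0}\pi_{ij}v_j+\frac{37s_i^2}{s_+}.$$

*Step 3: the norm of a class.* In (5.3) we have $|u_i-\bar u_i|\le6s_i+v_i$. The last sum in (5.3) is bounded in absolute value by $s_iF_i$, and also by $\sum_j\pi_{ij}v_j|f_j|+|\bar u_i-\gamma|F_i$. Use the first bound with the term $6s_i$ and the second with the term $v_i$. Step 2 then gives

$$|(Wf)_i|\le7F_i+C\,T_vf(i)+C\,F_i\,T_v\mathbf 1_{U_0}(i)+C\Big(\frac{s_-}{s_i}+\frac{s_i}{s_+}\Big)\frac{v_iF_i}{s_i}.$$

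The squares of the first three terms have sums at most $C|f|^2$. This follows from (5.2), Lemma 5.2(b) and $\#U_0\le k$.

For the last term, let $J_s$ be the set of rows of the class with $s\le s_i<2s$. Then

$$\sum_{i\in J_s}\frac{v_i^2F_i^2}{s_i^2}\le\frac C{ks^2}\sum_jf_j^2\sum_{i\in J_s:\,j\in\mathcal N_i}v_i^2\le C|f|^2 .$$

Indeed, by Lemma 5.2(a) the indices in the inner sum are covered by $C$ neighbourhoods of rows of $J_s$, and (5.4) applies to each of these. Finally, the sum of $(s_-/s+s/s_+)^2$ over $s=2^ls_-\le s_+$, $l\ge0$, is bounded. Each class therefore has bounded norm, and we add the squared norms of the classes. ∎

**Lemma 5.4.** *Let $q=1$. For an integer $M\ge k$, put $J(M)=\{i:M_i\le M\}$. Then $\|W_{J(M)}\|^2\le CM/k$.*

*Proof.* For $M\ge n$, apply Lemma 5.3. Otherwise let $H(z)$ be the distance from $z$ to its $(M+1)$th nearest data point. The function $H$ is $1$-Lipschitz, and $H(z_i)>3h_i$ on $J(M)$.

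Group the rows of $J(M)$ by the integer $a$ with $2^a\le H(z_i)<2^{a+1}$, and then by a grid of cubes of diameter $2^a/3$. If $i,i'$ are in one group and $j\in\mathcal N_{i'}$, then $|z_j-z_i|<2^a\le H(z_i)$. So the union of the neighbourhoods of a group has at most $M$ elements.

Also $|H(z_j)-H(z_{i'})|\le H(z_{i'})/3$. For given $j$, this leaves a bounded number of choices for $a$, and then for the cube. The unions therefore have bounded overlap. Apply Lemma 5.3 to each group, with $f$ restricted to its union, and sum. ∎

**Lemma 5.5.** *For $k\ge k_0$, we have $\operatorname{tr}A\ge cn\min(1,k/D)$. Moreover, if $J\neq\emptyset$ and $\mathcal N_i\subset J$ for all $i\in J$, then $\sum_{i\in J}|R_i|^2\ge k/8$.*

*Proof.* Call $i$ *saturated* if $W_{ii}\ge1/2$. By Lemma 5.1, a block contains at most $C$ saturated indices. An unsaturated index has $|R_i|^2\ge1/4$.

Call $i$ a *root* if $h_j>h_i/2$ for all $j\in\mathcal N_i$. Since always $h_j\le2h_i$ on $\mathcal N_i$, the neighbourhood of a root meets at most $C$ blocks. For $k\ge k_0$, it thus contains at least $k/2$ unsaturated indices. An index minimizing $h_i$ over $J$ is a root, which proves the second claim.

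From any $i$, move repeatedly to a neighbour with at most half the current bandwidth. This ends at a root within distance $2h_i$ of $z_i$, with bandwidth at most $h_i$. Now run through the roots by increasing bandwidth, and keep a root if its neighbourhood is disjoint from those already kept. Suppose that $G$ roots are kept.

Every $z_i$ is within $4h_i$ of a kept root. So there are at most $CDG$ blocks, and at most $CDG$ saturated indices. The number $n'$ of unsaturated indices is at least $kG/2$. Hence $n\le n'(1+CD/k)$, while $\operatorname{tr}A\ge n'/4$. ∎

We can now prove (3.4). For $q=0$, we have $\ell_i\le C/k$, and $\|W\|\le C$ by (5.2). For $q\ge1$, Lemma 5.1 gives

$$\|W\|_F^2\le CnD/k,\qquad \|W\|^2\le CD. \tag{5.5}$$

The inequality $\|W^TW\|_F\le\|W\|\,\|W\|_F$ then settles the cases $q=0$ and $q\ge2$. For $q=1$, Lemmas 5.4 and 5.1 give

$$\|W^TW\|_F^2=\sum_{i,i'}\langle W_i,W_{i'}\rangle^2\le2\sum_i|W_{J(M_i)}W_i^T|^2\le\frac Ck\sum_i\ell_iM_i\le\frac{CnD}k.$$

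The bound on the trace is Lemma 5.5. The bound on $\mathcal V$ follows from (3.1), because $\|A-\bar a\,\mathrm{Id}\|_F\le\|A-\mathrm{Id}\|_F$. ∎

### Proof of Lemma 4.1

Work in the coordinates of the pattern, and let $i$ be the point at a good level. Since the copy is full, every other point of $\mathcal N_i$ is at the origin or at a lower level. The space $E_i$ contains the vector $\big((K_{ij}/K_{ii})^{1/2}z_j^{(1)}/z_i^{(1)}\big)_j$, whose $i$th entry is $1$. Let $e_i$ be the $i$th unit vector. By (5.1) and (4.1),

$$|R_i|^2\le\kappa^{-1}\operatorname{dist}(e_i,E_i)^2\le C\sum_{j\in\mathcal N_i\setminus\{i\}}\big(z_j^{(1)}/z_i^{(1)}\big)^2\le C/L.$$

Lemma 5.5, applied to the points at the origin of each full copy, gives $\operatorname{tr}A\ge kG'/8$. Let $J$ be the set of points at good levels. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}(A^2)=\|RR^T\|_F^2\ge\sum_{i\notin J}|R_i|^4\ge\frac{(\operatorname{tr}A-C\phi n/L)_+^2}{(1-\phi)n}.$$

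These two bounds give (4.2). ∎

### Proof of Lemma 4.2

*The neighbourhoods.* A location $x$ is closer to $P_t$ than the origin is exactly when $\psi_t(x)=2\langle x,P_t\rangle-|x|^2$ is positive. Since $\eta L^s\le1/L$, we have $\psi_t\ge1$ at $S$ and at $P_s,P_s'$ for $s\le t$. Likewise $\psi_t\le-1$ at $P_s,P'_s$ for $s>t$. With $w=L^{t-s}$,

$$\psi_t(Q_s)=\eta^2L^{4s}\big(4w-2w^2-1-L^{-4s}-4\eta^2L^{2s}\big).$$

This exceeds $\eta^2$ for $s=t$ and is below $-\eta^2$ for $s\ne t$. Moving the points by $\eta^4/k$ changes squared distances by $O(\eta^3)$, so all these comparisons persist.

Let $i$ be the point at $P_t$ for a good level $t$. Then $\mathcal N_i$ consists of all points at $S$, at $Q_t$ and at $P_s,P_s'$ for $s\le t$, together with some points at the origin.

*The weight of $S$.* Divide the three coordinates by $\eta L^{2t}$, $\eta$ and $L^t$ in the scores. This leaves $E_i$ unchanged. By (4.1), the matrix of scores on $\mathcal N_i$ is then within $CL^{-1/2}$, in Frobenius norm, of the first $q$ columns of the ideal matrix

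$$P_t:(1,0,1),\quad P_t':(0,0,1),\quad Q_t:(-1,1,0),\quad S:(0,1,0),\quad\text{all other points}:(0,0,0).$$

For the ideal scores, define $\lambda$ to be $1,1,-1$ at $P_t,Q_t,S$. If $q=3$, put $\lambda=-1$ at $P_t'$ and $\lambda=0$ elsewhere. If $q=2$, distribute a total of $-1$ over the points with score zero, in proportion to $K_{ij}$.

In both cases $\sum_j\lambda_j=0$ and $\sum_j\lambda_ju_j=0$. So $\zeta=(\lambda_jK_{ij}^{-1/2})_j$ lies in $E_i^\perp$, and $|\zeta|^2\le4/\kappa$. The vectors of $E_i^\perp$ supported on the points with score zero are orthogonal to $\zeta$. By a dimension count, they span $E_i^\perp$ together with $\zeta$. If $j$ is the point at $S$, the ideal projection therefore satisfies

$$|(\mathrm{Id}-\Pi^i)_{ij}|=|\zeta_i\zeta_j|/|\zeta|^2\ge\kappa/4.$$

The ideal weighted design matrix, with its intercept column divided by $\sqrt k$, has smallest singular value at least $c$. Indeed, the rows with score zero number at least $k/2$ and control the intercept, and the remaining rows control the slopes. The true projection thus differs from the ideal one by $O(L^{-1/2})$. For large $L$, (5.1) gives $|R_{ij}|\ge c$.

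*Conclusion.* If a copy has $\Gamma'\ge1$ good levels, its point $j$ at $S$ has $A_{jj}=\sum_iR_{ij}^2\ge c\Gamma'$. Also $\bar a\le C$, by Lemma 5.1. Keep only these diagonal entries in (3.1), and apply Jensen's inequality over the copies. This gives (4.3). ∎

### Proof of Theorem 3.1(ii)

Let $L$ be a large constant, $m=\lfloor D/10\rfloor$ and $G=\lfloor n/(2k)\rfloor\ge n/(4k)$. Take $G$ distant translates of a pattern, with one point at each location other than the origin. Put the remaining points at the origins, at least $k$ in each copy, in arithmetic progressions with a common small step.

The bandwidths at the origins occupy at most two scales. The bandwidth at any other location $x$ is within $\eta^4/k$ of $|x|$. Hence at most $2+2(3m+1)\le D$ scales are occupied. All levels are good.

For $q\ge1$, the first pattern has $\phi\ge m/(4k)$. Lemma 4.1 gives $\mathcal V-1\ge cD/k$. It also gives $W_{ii}\ge1/2$ at the good levels, so $\|W\|_F^2\ge cnD/k$. For $q\in\{2,3\}$, the second pattern has $\Gamma=mG$, and Lemma 4.2 gives $\mathcal V-1\ge cD^2/k$ when $D\ge D_0$.

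For $q=0$, put all the points at the origins. The indicator of each copy lies in the kernel of $R$, so $\mathcal V\ge n/\operatorname{rank}A\ge1+1/(4k)$. Finally, $\ell_i\ge1/k$ for every $i$. ∎

### Proof of Theorem 3.2

By (3.2) and a union bound, all distances between the $z_i$ exceed $n^{-3/\tau}$ with probability tending to one. On this event $D\le C\log n$, so Theorem 3.1 gives $\|A-\mathrm{Id}\|_F^2+\|W\|_F^2=o(n)$.

Let $f$ satisfy (H3). Each local fit reproduces affine functions of the scores, so $(Rf)_i^2\le Ck\ell_ih_i^{2\alpha}$. There are at most $C2^{-ar}$ blocks at scale $a$, so Lemma 5.1 gives $\sum_{i\in I_a}\ell_i\le C\min(n/k,2^{-ar})$. Now $Af=\sum_aR_{I_a}^TR_{I_a}f$ and $\|R_{I_a}\|\le C$. Since $0<\alpha<r/2$,

$$|Rf|+|Af|\le C\sum_a|R_{I_a}f|\le C\sum_a2^{a\alpha}\min(n,k2^{-ar})^{1/2}\le C\sqrt n\,(k/n)^{\alpha/r}. \tag{5.6}$$

We use the decomposition

$$\mathbf X^TA\mathbf X(\widetilde{\boldsymbol\beta}-\boldsymbol\beta)=\boldsymbol\theta^T\varepsilon+\boldsymbol\theta^T(A-\mathrm{Id})\varepsilon+\boldsymbol\theta^TAg+g_{\mathbf X}^TA\varepsilon+(Rg_{\mathbf X})^TRg.$$

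By (H4), the second moments of the three middle terms, given the curves, are at most $C\|A-\mathrm{Id}\|_F^2$, $C|Ag|^2$ and $C\|Ag_{\mathbf X}\|_F^2$. Each of these is $o(n)$. The last term is $o(\sqrt n)$ by (5.6) and (H5).

In the same way, $R\mathbf X-\boldsymbol\theta=Rg_{\mathbf X}-W\boldsymbol\theta$ has norm $o_{\mathbb P}(\sqrt n)$. Hence $n^{-1}\mathbf X^TA\mathbf X\to\boldsymbol\Sigma$ in probability, and (3.5) follows from (H4).

Finally,

$$\widetilde g-g=-Rg+W\varepsilon-(\mathbf X-R\mathbf X)(\widetilde{\boldsymbol\beta}-\boldsymbol\beta).$$

The first term is bounded by (5.6). The second has conditional second moment at most $C\|W\|_F^2$, and the third has norm $O_{\mathbb P}(1)$. This gives (3.6). ∎

### Proof of Theorem 3.3

*Step 1: parameters.* In (i) and (ii), restrict $n$ to a subsequence that realizes the lower limit. Give the origin of the pattern the weight $2k$ and every other location the weight $\lambda$. Let $\nu$ be the total weight. With $L_0$ a large constant, we make the following choices.

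| Case | Pattern | $\lambda$ | $m$ | $L$ |
|---|---|---|---|---|
| A: (i) with $q=1$ | first | $1/8$ | $\lfloor\omega k\rfloor$ | $L_0$ |
| B: (ii) with $q=1$, and (iii) | first | $1/\omega$ | $\lfloor\omega^2k\rfloor$ | $\omega^2$ |
| C: (i) and (ii) with $q\ge2$ | second | $1$ | $\lfloor\omega\sqrt k\rfloor$ | $L_0$ |

In (i), $\omega\le1$ is a small positive constant. In (ii) and (iii), $\omega\to\infty$ slowly, with $\omega\le k^{1/4}$ and $\omega k/n\to0$. In (i) and (ii), the hypothesis on $k$ lets us also require

$$\eta^{-1}=L^{m+1}\le n^\delta,\qquad \delta=(r-\tau)/(20r^2),$$

and then $\nu\le C(\log n)^2$.

*Step 2: refining a law.* Let $\mu$ be a finite mixture of uniform laws on disjoint closed cubes. For large $n$, cut each cube into equal subcubes, called *cells*, with masses in $[\nu/n,2\nu/n]$. Their number $G$ lies in $[n/(2\nu),n/\nu]$, and their largest diameter $\rho$ tends to zero.

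At the centre of a cell of side $\sigma$, place the pattern dilated by $\sigma\eta/20$. Divide the mass of the cell among the locations in proportion to their weights. Spread each share uniformly on a cube centred at its location, of diameter $\eta^4/k$ before dilation. The resulting law $\mu'$ is again a finite mixture of uniform laws on disjoint closed cubes.

Write $[\mu]=\sup_{z,h}\mu(B(z,h))/h^\tau$. In (i) and (ii), we claim that

$$[\mu']\le\max(1,[\mu])+o(1).$$

For large $n$ we have $\rho\le n^{-1/(2r)}$, and the density of $\mu'$ is at most $C_\mu(k\eta^{-5})^r\le C_\mu n^{6r\delta}$. There are three ranges of $h$.

- If $h\le\rho$, then $\mu'(B(z,h))\le C_\mu n^{6r\delta}\rho^{r-\tau}h^\tau\le h^\tau$.
- If $\rho<h\le\sqrt\rho$, then $\mu'(B(z,h))\le\mu(B(z,2h))\le C_\mu h^r\le h^\tau$.
- If $h>\sqrt\rho$, then $\mu'(B(z,h))\le\mu(B(z,h+\rho))\le[\mu](1+\sqrt\rho)^\tau h^\tau$.

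This proves the claim.

*Step 3: sampling.* Draw $n$ independent points from any non-atomic law that gives each cube of $\mu'$ the same mass as $\mu'$ does. Each cell then holds a copy of the pattern. The count at a location is binomial, with mean between its weight and twice its weight. By Chebyshev's inequality, a copy is full with probability $1-O(1/k)$. So the number $G'$ of full copies is at least $G/2$ with probability tending to one. By Markov's inequality, (4.1) fails at a given level with probability $O(1/L)$.

In the first pattern, an observation falls away from the origins with probability $\lambda m/\nu$. Given its location, its level is good except with probability at most $2\lambda+C/L+C/k$.

In case A, this gives $\mathbb E\phi\ge c\omega$. Since $\phi\le1$, we have $\phi\ge c\omega/2$ with probability at least $c\omega/2$. Also $kG'\ge n/12$ with probability tending to one. Lemma 4.1 gives $\mathcal V\ge1+c\omega/4$ with probability bounded away from zero.

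In case B, it gives $\mathbb E(1-\phi)\le C/\omega$, and $kG'\ge cn/\omega$ with probability tending to one. By Markov's inequality and (4.2), $\mathcal V\ge c\omega$ with probability at least $1/2$.

In case C, each of $S,P_t,P_t',Q_t$ carries exactly one point with joint probability at least $(2e^{-2})^4-o(1)$. Since $m=o(k)$, the other conditions for a good level fail with probability at most $C/L+o(1)$. Hence $\mathbb E\Gamma\ge cmG$, while $\Gamma\le mG$. Moreover $G\ge cn/k$ and $m\to\infty$. By (4.3), $\mathcal V-1\ge c\omega^2$ with probability bounded away from zero.

To summarize, there are $c_1>0$ and a sequence $t_n\to\infty$, neither depending on $\mu$, such that the following holds for large $n$ with probability at least $c_1$. In (i), $\mathcal V\ge1+c_1$. In (ii) and (iii), $\mathcal V\ge t_n$.

*Step 4: a single law.* Start from the uniform law on $[0,1]^r$. Refine it successively at sample sizes $n^{(1)}<n^{(2)}<\cdots$, each large enough for Steps 2 and 3. In (i) and (ii), choose them so that the errors $o(1)$ in Step 2 are summable.

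Mass never leaves a cube once it has been placed there, and the diameters and masses of the cubes tend to zero. The laws therefore converge weakly to a non-atomic law $\mu$ that preserves the mass of every cube. Thus Step 3 applies to $\mu$ at every $n^{(s)}$. In (i) and (ii) we also have $[\mu]<\infty$, which gives (3.2). The other hypotheses hold in the Gaussian benchmark, with $\boldsymbol\Sigma=\boldsymbol\Omega=1$.

*Step 5: the estimator.* In the benchmark,

$$\sqrt n(\widetilde\beta-\beta)=\xi\,\frac{\sqrt n\,|A\theta|}{\theta^TA\theta},$$

where $\xi$ is standard normal and independent of $\theta$ and the curves. For a positive semi-definite matrix $B$, the form $\theta^TB\theta$ has mean $\operatorname{tr}B$ and variance $2\operatorname{tr}(B^2)\le2\|B\|\operatorname{tr}B$.

Under (H2), we have $D\le C\log n$ with probability tending to one. On this event, (5.5) and Lemma 5.5 give $\|A\|\le C\log n$, $\operatorname{tr}A\ge cn/\log n$ and $\operatorname{tr}(A^2)\ge cn/(\log n)^2$. Chebyshev's inequality, applied with $B=A$ and $B=A^2$, then yields

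$$\sqrt n(\widetilde\beta-\beta)=\xi\sqrt{\mathcal V}\,(1+o_{\mathbb P}(1)). \tag{5.7}$$

In (i), we always have $\mathcal V\ge1$, and $\mathcal V\ge1+c_1$ with probability at least $c_1$ along $(n^{(s)})$. Hence

$$\limsup\mathbb P\{\sqrt n\,|\widetilde\beta-\beta|>1\}>\mathbb P\{|\xi|>1\},$$

so (3.5) fails.

In (ii) and (iii), condition on the curves. The Paley–Zygmund inequality gives $|A\theta|^2\ge\operatorname{tr}(A^2)/2$ with probability at least $1/12$. Markov's inequality gives $\theta^TA\theta\le24\operatorname{tr}A$ with probability at least $23/24$. Along $(n^{(s)})$, we therefore have $\sqrt n\,|\widetilde\beta-\beta|\ge c\sqrt{t_n}$ with probability bounded away from zero. So tightness fails. ∎

### Proof of Proposition 3.4

The proof of Lemma 5.1 uses only that $\mathcal N_i$ lies between the open and closed balls of radius $h_i>0$. It therefore applies to the modified smoother, even when some points coincide. Only scales with $2^a>h_0/2$ now occur, and $\|W_{I_a}\|_F^2\le C2^{-ar}$. Hence

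$$\|W\|_F+\|W^TW\|_F\le\sum_a(1+\|W_{I_a}\|)\,\|W_{I_a}\|_F\le Ch_0^{-r/2}=C\sqrt{n/k}.$$

The modified rows all lie at one scale. For $f$ as in (H3), they contribute at most $Ch_0^{2\alpha}\sum\ell_iM_i\le Cnh_0^{2\alpha}$ to $|Rf|^2$, where the sum runs over these rows. So (5.6) still holds, and the rest of the proof of Theorem 3.2 applies without change. ∎
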